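# Inexact Alternating Direction Method of Multipliers for Separable Convex Programs with Bounded Solution Sets: Sharp Tolerances without Dual Attainment

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Fukushima's decomposition algorithm for separable convex programs when the subproblems of iteration $k$ are solved only to within $\varepsilon_k$ in objective value. The primal solution set is assumed nonempty and bounded, but the dual problem need not have a solution. We prove that the primal iterates are bounded, and all their limit points are optimal, whenever $\varepsilon_k\rho_k^4\to0$, where $\rho_k$ is a computable measure of the size of the current multipliers. The power 4 cannot be lowered. A prescribed positive nonincreasing tolerance sequence works for all such problems if and only if $\varepsilon_k=O(k^{-2})$. If multipliers of norm at most $R$ reach the optimal value to within $o(R^{-\kappa})$, where $0\le\kappa\le2$, then $\varepsilon_k=O(k^{-4/(2+\kappa)})$ suffices. This exponent is optimal when the number of constraints is unrestricted.

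**Keywords:** Convex programming, decomposition, alternating direction method of multipliers, inexact subproblems, unbounded multipliers.

## 1. Introduction

A decomposition method replaces one large problem by a long sequence of small ones, and these can seldom be solved exactly. It is therefore useful to know how much accuracy the method needs.

We examine this question for the separable convex program

$$
\text{(P)}\qquad \text{minimize }\ f(x)=\sum_{j=1}^n f_j(x_j)\quad\text{subject to }\ \sum_{j=1}^n c_j(x_j)\le0,\quad x_j\in X_j,\ j=1,\dots,n.
$$

Here $f_j$ and the components of $c_j=(c_{1j},\dots,c_{mj})$ are finite convex functions on $R^{n_j}$, and the sets $X_j\subset R^{n_j}$ are nonempty, closed and convex. With $X=X_1\times\dots\times X_n$, the dual problem is

$$
\text{(D)}\qquad \text{maximize }\ g(y)=\inf_{x\in X}\Big\{f(x)+\Big\langle y,\sum_{j=1}^n c_j(x_j)\Big\rangle\Big\}\quad\text{subject to }\ y\ge0 .
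$$

Fukushima [4] obtained a parallel algorithm for (P) by applying the alternating direction method of multipliers to (D). His Theorem 3.1 states that the primal iterates are bounded and that all their limit points solve (P). It requires a nonempty bounded primal solution set, a solution of (D), and exact minimization in the subproblems.

The classical treatment of errors is due to Rockafellar [10] and to Eckstein and Bertsekas [3]. For errors $\varepsilon_k$ in the objective values of the subproblems, it amounts to requiring $\sum_k\sqrt{\varepsilon_k}<\infty$ and a saddle point. Together these keep the multipliers bounded. Larger errors are allowed by Xu [14] for the method of multipliers and by Rasch and Chambolle [8] for primal-dual splitting, in estimates for averaged iterates that again use a saddle point. Approximate solutions of monotone inclusions under nonsummable errors are studied in [6, 15].

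Another line of work dispenses with the dual solution. For exact iterations under strong duality, Ryu, Liu and Yin [11] show that the lower limit and the Cesàro mean of the objective values are optimal. A class of linear inverse problems is treated in [5]. For the method of multipliers, which is the case $n=1$, Andrews, Carpentier and Taylor [1] prove convergence without dual attainment under summability conditions on the errors.

In this paper we allow nonsummable errors and an unattained dual at the same time, and we keep Fukushima's conclusion for the full sequence of iterates. We assume only that the solution set of (P) is nonempty and bounded. Theorem 3.1 shows that it suffices for $\varepsilon_k$ to be small relative to the inverse fourth power of the size of the current multipliers.

To turn this into tolerances fixed in advance, let $f^*$ be the optimal value of (P) and put

$$
\Delta(R)=f^*-\sup\{g(y)\mid y\ge0,\ \|y\|\le R\}.
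$$

If $\Delta(R)=o(R^{-\kappa})$ with $0\le\kappa\le2$, then $\varepsilon_k=O(k^{-4/(2+\kappa)})$ is sufficient (Corollary 3.2). The hypothesis always holds for $\kappa=0$, and it holds for $\kappa=2$ under the assumptions of [4]. Theorem 4.1 shows that each of these exponents is optimal when $m$ is unrestricted. It also shows that every positive nonincreasing sequence that is not $O(k^{-2})$ fails on some problem with $n=2$ and $m=5$.

## 2. Preliminaries

This section rewrites (P) as a problem of allocating resources to the $n$ subsystems. The following is assumed in Sections 2 and 3.

**Assumption.** The solution set $X^*$ of (P) is nonempty and bounded.

For $y\in R^m$ write $\bar y=(y,\dots,y)\in R^{nm}$. Let $P$ be the orthogonal projection onto the subspace of such vectors, so that $P$ averages the $n$ blocks, and let $Q=I-P$. For all $z,p\in R^{nm}$,

$$
\langle z,p\rangle=\langle Qz+Pp,\ Pz+Qp\rangle. \tag{2.1}
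$$

Put $c(x)=(c_1(x_1),\dots,c_n(x_n))$ and

$$
\Omega=\{(x,p)\mid x\in X,\ c(x)+p\le0\},\qquad \psi(p)=\inf\{f(x)\mid (x,p)\in\Omega\}.
$$

A point $x$ is feasible for (P) if and only if $(x,p)\in\Omega$ for some $p$ with $Pp=0$; one may take $p=-Qc(x)$. Let

$$
S=\{(x,p)\in\Omega\mid Pp=0,\ f(x)=f^*\},
$$

and let $S_p$ be its projection on the $p$-space. We write $[\cdot]_+$ for the componentwise positive part.

**Lemma 2.1**

(i) *The set $S$ is nonempty, compact and convex. For every $\delta>0$ there is $C_\delta$ such that*

$$
\operatorname{dist}((x,p),S)\le\delta+C_\delta\big([f(x)-f^*]_++\|Pp\|\big)\quad\text{on }\Omega. \tag{2.2}
$$

(ii) *The function $\psi$ is closed, proper and convex, and its defining infimum is attained when finite.*

(iii) *We have $\sup_{y\ge0}g(y)=f^*$, and for every $y\ge0$,*

$$
f(x)-\langle\bar y,p\rangle\ge g(y)\quad\text{on }\Omega. \tag{2.3}
$$

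**Proof.** On $S$ the vector $x$ is bounded, and the relations $p_j\le-c_j(x_j)$ and $\sum_jp_j=0$ then bound $p$. The continuous convex function $[f(x)-f^*]_++\|Pp\|$ vanishes on $\Omega$ exactly at the points of $S$. It therefore has a lower bound $\mu>0$ on the compact set of points of $\Omega$ at distance $\delta$ from $S$. By convexity along the segment to the nearest point of $S$, it is at least $\mu\varrho/\delta$ at distance $\varrho\ge\delta$. This proves (i).

By (2.2), the sets $\{(x,p)\in\Omega\mid f(x)\le\alpha,\ \|Pp\|\le\alpha\}$ are compact. This gives (ii). It also shows that $\psi_0(q)=\inf\{f(x)\mid(x,p)\in\Omega,\ Pp=q\}$ is closed, proper and convex on the range of $P$.

Inequality (2.3) follows from $-p\ge c(x)$, and it implies $g(y)\le f^*$. Given $\eta>0$, an affine minorant of $\psi_0$ yields $y$ with $f(x)-\langle\bar y,p\rangle\ge f^*-\eta$ on $\Omega$. Since $p$ may be decreased freely in $\Omega$, we have $y\ge0$. Taking $p=-c(x)$ gives $g(y)\ge f^*-\eta$. □

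For $w\in R^{nm}$ define

$$
\hat p=\arg\min_p\{\psi(p)+\tfrac12\|w-p\|^2\},\qquad \hat z=w-\hat p\in\partial\psi(\hat p),\qquad \mathcal Tw=P\hat z+Q\hat p. \tag{2.4}
$$

This is one step of Spingarn's method of partial inverses [13]. Since $w-\mathcal Tw=Q\hat z+P\hat p$, identity (2.1) and the monotonicity of $\partial\psi$ give

$$
\langle (w-\mathcal Tw)-(w'-\mathcal Tw'),\ \mathcal Tw-\mathcal Tw'\rangle\ge0. \tag{2.5}
$$

That is, $\mathcal T$ is firmly nonexpansive.

## 3. Algorithm

The method is that of [4], with a tolerance in Step 3.

**Algorithm 1.**

*Step 1:* Fix $r>0$ and arbitrary vectors $p_j^0,z_j^0\in R^m$, $j=1,\dots,n$. Set $k:=1$.

*Step 2:* Compute
$$
y^k=\frac1n\sum_{j=1}^n z_j^{k-1}-\frac1{nr}\sum_{j=1}^n p_j^{k-1},\qquad \rho_k=1+\max_j\|y^k+p_j^{k-1}/r\|,
$$
and select a tolerance $\varepsilon_k\ge0$.

*Step 3:* For each $j$, find $x_j^k\in X_j$ at which the function
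$$
f_j(x_j)+\frac r2\big\|[\,y^k+(p_j^{k-1}+c_j(x_j))/r\,]_+\big\|^2
$$
exceeds its infimum over $X_j$ by at most $\varepsilon_k/n$. Put $z_j^k=[\,y^k+(p_j^{k-1}+c_j(x_j^k))/r\,]_+$.

*Step 4:* For each $j$, put $p_j^k=p_j^{k-1}+r(y^k-z_j^k)$. Increase $k$ by one and return to Step 2. □

Dividing $c,p$ by $\sqrt r$ and multiplying $y,z$ by $\sqrt r$ reduces the analysis to $r=1$, without affecting any hypothesis below. We therefore take $r=1$. Define

$$
w^k=Pz^k+Qp^k,\qquad d^k=Qz^k+Pp^k .
$$

Steps 2 and 4 give

$$
w^{k-1}=\bar y^k+p^{k-1}=z^k+p^k=w^k+d^k. \tag{3.1}
$$

In particular, $\rho_k$ and $1+\|w^{k-1}\|$ agree up to constant factors.

Let $\hat p^k$, $\hat z^k$ and $\hat w^k=\mathcal Tw^{k-1}$ be given by (2.4) at $w=w^{k-1}$. Put

$$
\hat d^k=w^{k-1}-\hat w^k,\qquad e^k=p^k-\hat p^k=\hat z^k-z^k .
$$

The sum of the objectives in Step 3 equals

$$
\min\{f(x)+\tfrac12\|w^{k-1}-p\|^2\mid p\le-c(x)\},
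$$

and at $x=x^k$ this minimum is attained by $p^k$. Hence $(x^k,p^k)\in\Omega$ and

$$
f(x^k)+\tfrac12\|z^k\|^2\le\psi(\hat p^k)+\tfrac12\|\hat z^k\|^2+\varepsilon_k .
$$

Expanding $\|z^k\|^2$ and using $f(x^k)\ge\psi(p^k)\ge\psi(\hat p^k)+\langle\hat z^k,e^k\rangle$, we obtain the usual estimates for an inexact proximal step (cf. [10, 12]):

$$
f(x^k)\le\psi(\hat p^k)+\langle\hat z^k,e^k\rangle+\varepsilon_k,\qquad \|\hat w^k-w^k\|^2=\|e^k\|^2\le2\varepsilon_k. \tag{3.2}
$$

For $p^*\in S_p$ we have $f^*\ge\psi(\hat p^k)+\langle\hat z^k,p^*-\hat p^k\rangle$. With (2.1) and (3.2), this gives

$$
\psi(\hat p^k)-f^*\le\langle\hat d^k,\hat w^k-p^*\rangle, \tag{3.3}
$$

$$
f(x^k)-f^*\le\langle d^k,w^k-p^*\rangle+\|e^k\|\,\|p^k-p^*\|+\varepsilon_k. \tag{3.4}
$$

Inequality (3.3) is a form of [11, Lemma 4]; see also [2]. Since $\hat w^k$ may be unbounded, it will not be enough to prove $\hat d^k\to0$. We need $\|\hat d^k\|\,\|\hat w^k\|\to0$.

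**Theorem 3.1** *Suppose that the solution set $X^*$ of* (P) *is nonempty and bounded, and let $\{x^k\}$ be generated by Algorithm 1.*

(i) *If $\varepsilon_k\to0$, then $\rho_k^2=o(k)$ and $\frac1k\sum_{i=1}^k\operatorname{dist}(x^i,X^*)\to0$.*

(ii) *If $\varepsilon_k\rho_k^4\to0$, then $\{x^k\}$ is bounded and each of its limit points solves* (P).

**Proof.** (i) Fix $y\ge0$ with $g(y)$ finite, and put

$$
\eta=f^*-g(y),\qquad W=\bar y+S_p,\qquad D_k=\operatorname{dist}(w^k,W)^2,\qquad G_k=f(x^k)-\langle\bar y,p^k\rangle-g(y).
$$

By (2.3), $G_k\ge0$. Let $p_k^*$ be the point of $S_p$ nearest to $Qw^{k-1}$, so that $\bar y+p_k^*$ is the point of $W$ nearest to $w^{k-1}$. The number $\pi_k=\|p^k-p_k^*\|$ does not depend on $y$.

Apply (3.4) with $p^*=p_k^*$. Use $\langle\bar y,p^k\rangle=\langle\bar y,d^k\rangle$ and the identity

$$
2\langle d^k,w^k-w\rangle=\|w^{k-1}-w\|^2-\|w^k-w\|^2-\|d^k\|^2
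$$

at $w=\bar y+p_k^*$. The result is

$$
D_k+\|d^k\|^2+2G_k\le D_{k-1}+2\eta+2\|e^k\|\pi_k+2\varepsilon_k. \tag{3.5}
$$

The vector $p^k-Qw^{k-1}=Pp^k-Qz^k$ has norm $\|d^k\|$. We therefore have

$$
\pi_k\le2\|d^k\|+\operatorname{dist}(p^k,S_p),\qquad [f(x^k)-f^*]_+\le G_k+\|\bar y\|\|d^k\|,\qquad \|Pp^k\|\le\|d^k\|. \tag{3.6}
$$

By (2.2), $\pi_k$ is thus at most a constant, depending on $y$, times $1+G_k+\|d^k\|$. Since $e^k\to0$, (3.5) yields for large $k$

$$
D_k+\tfrac12\|d^k\|^2+G_k\le D_{k-1}+2\eta+o(1). \tag{3.7}
$$

Sum (3.7), and recall from Lemma 2.1 that $\eta$ can be made arbitrarily small. It follows that $\|w^k\|^2=o(k)$ and that the Cesàro means of $\|d^k\|^2$, hence of $\|d^k\|$, tend to zero. The means of $G_k$ have upper limit at most $2\eta$, so by (3.6) the means of $[f(x^k)-f^*]_+$ tend to zero. By (2.2), so do the means of $\operatorname{dist}((x^k,p^k),S)$. This proves (i), and also

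$$
\sum_{i=1}^k\pi_i=o(k). \tag{3.8}
$$

(ii) Since $\rho_k\ge1$, we have $\varepsilon_k\to0$. We shall show that

$$
u_k=\|\hat d^k\|(1+\|\hat w^k\|)
$$

tends to zero. Below, $k$ is large, and $C,C_1,C_2$ denote positive constants that do not depend on $k$ or on the parameter $M$ introduced later.

We first derive two one-step inequalities. Put $s^k=\hat d^{k+1}-\hat d^k$ and $\tilde e^k=\hat w^k-w^k$. Then

$$
\hat w^{k+1}-\hat w^k=-\hat d^{k+1}-\tilde e^k. \tag{3.9}
$$

By (2.5), $\langle s^k,\hat d^{k+1}\rangle\le\|s^k\|\|\tilde e^k\|$. Hence

$$
\|\hat d^{k+1}\|^2-\|\hat d^k\|^2=2\langle s^k,\hat d^{k+1}\rangle-\|s^k\|^2\le-\tfrac12\|s^k\|^2+4\varepsilon_k. \tag{3.10}
$$

Next, with $\psi^*$ the conjugate of $\psi$, let

$$
V_k=\psi^*(\hat z^k)+\langle\hat d^k,Q\hat p^k\rangle .
$$

This corrected dual value is similar in spirit to the Douglas–Rachford envelope [7]. Since $\hat p^{k+1}\in\partial\psi^*(\hat z^{k+1})$,

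$$
\psi^*(\hat z^{k+1})-\psi^*(\hat z^k)\le\langle\hat p^{k+1},\hat z^{k+1}-\hat z^k\rangle
=\langle\hat d^{k+1},P(\hat w^{k+1}-\hat w^k)\rangle+\langle s^k,Q\hat p^{k+1}\rangle .
$$

The second term of $V_k$ changes by $\langle\hat d^{k+1},Q(\hat w^{k+1}-\hat w^k)\rangle+\langle s^k,Q\hat p^k\rangle$. Adding, and using (3.9) and (3.2), we get

$$
V_{k+1}-V_k\le-\tfrac12\|\hat d^{k+1}\|^2+\varepsilon_k+\|s^k\|\,\|Q(\hat p^k+\hat p^{k+1})\|. \tag{3.11}
$$

We now bound these quantities in terms of $u_k$. By (3.3), and by (2.3) with one fixed $y$, we have $|\psi(\hat p^k)|\le C(1+u_k)$. Since $\|P\hat p^k\|\le u_k$, Lemma 2.1 gives $\|\hat p^k\|\le C(1+u_k)$. Moreover, $\psi^*(\hat z^k)=\langle\hat d^k,\hat w^k\rangle-\psi(\hat p^k)$ and $Q\hat p^k=Q\hat w^k$. Together with (3.9), these facts imply

$$
|V_k|\le C(1+u_k),\qquad \|Q(\hat p^k+\hat p^{k+1})\|\le C(1+u_{k+1}). \tag{3.12}
$$

The next step combines (3.10) and (3.11) with a weight that follows the size of the iterate. Fix $M\ge1$, choose $y$ in part (i) with $\eta<1/(16M)$, and set

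$$
\tau_k=M\Big(1+D_k+\max_{w\in W}\|w\|^2\Big),\qquad Z_k=\tau_k\|\hat d^k\|^2,\qquad H_k=Z_k+V_k .
$$

Then $\tau_k\ge M(1+\|w^k\|^2)/2$, so

$$
u_k^2\le CZ_k/M. \tag{3.13}
$$

By (3.7), $\tau_{k+1}\le\tau_k+\frac18\le2\tau_k$ for large $k$. In particular, $\sum_k1/\tau_k=\infty$. Also $\tau_k\le\tau_{k-1}+\frac18=O(\rho_k^2)$, so the hypothesis gives $\tau_k^2\varepsilon_k\to0$.

From (3.10) and (3.11),

$$
\begin{aligned}
H_{k+1}-H_k&\le-\tfrac38\|\hat d^{k+1}\|^2+5\tau_k\varepsilon_k-\tfrac{\tau_k}2\|s^k\|^2+\|s^k\|\,\|Q(\hat p^k+\hat p^{k+1})\|\\
&\le-\tfrac38\|\hat d^{k+1}\|^2+5\tau_k\varepsilon_k+\frac{\|Q(\hat p^k+\hat p^{k+1})\|^2}{2\tau_k}.
\end{aligned}
$$

By (3.12) and (3.13), the last term is at most $C/\tau_k+C\|\hat d^{k+1}\|^2/M$. Thus, for each sufficiently large $M$ and all large $k$,

$$
H_{k+1}-H_k\le-\tfrac14\|\hat d^{k+1}\|^2+C_1/\tau_k. \tag{3.14}
$$

The same two estimates give $|H_k-Z_k|\le C+Z_k/2$. There are now two alternatives.

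- If $Z_{k+1}\ge16C_1$, then (3.14) yields $H_{k+1}\le H_k-C_1/\tau_k$.
- If $Z_{k+1}<16C_1$, then $H_{k+1}\le C_2$.

Since $H_k$ is bounded below and $\sum1/\tau_k=\infty$, the second alternative occurs for some large $k$. From then on $H_k\le C_2$. Hence $\limsup Z_k\le C$, and (3.13) gives $\limsup u_k^2\le C/M$. Letting $M\to\infty$ proves $u_k\to0$.

It follows that $\{\hat p^k\}$ is bounded and that $\|\hat z^k\|\le C\rho_k$. By (3.2) and (3.3),

$$
f(x^k)-f^*\le Cu_k+C\rho_k\sqrt{\varepsilon_k}+\varepsilon_k,\qquad \|Pp^k\|\le u_k+\sqrt{2\varepsilon_k}.
$$

Both right-hand sides tend to zero. Now (2.2) shows that $\operatorname{dist}((x^k,p^k),S)\to0$. Since $S$ is compact, the proof is complete. □

The number $\rho_k$ is known before the subproblems are solved. One may therefore use $\varepsilon_k=\delta_k/\rho_k^4$ with any positive sequence $\delta_k\to0$. For tolerances prescribed in advance, we have the following result.

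**Corollary 3.2** *Suppose that $X^*$ is nonempty and bounded, and that $\Delta(R)=o(R^{-\kappa})$ as $R\to\infty$ for some $\kappa\in[0,2]$. If*

$$
\varepsilon_k=O(k^{-4/(2+\kappa)}),
$$

*then $\{x^k\}$ is bounded and each of its limit points solves* (P). *In particular, $\varepsilon_k=O(k^{-2})$ suffices with no hypothesis on* (D), *and $\varepsilon_k=O(1/k)$ suffices if* (D) *has a solution.*

**Proof.** We have $\varepsilon_k=O(1/k)$. By (3.8) and summation by parts,

$$
\sum_{i\le k}(\|e^i\|\pi_i+\varepsilon_i)=o(\sqrt k).
$$

Summing (3.5) therefore gives

$$
\|w^k\|^2\le C\big(1+\|y\|^2+k(f^*-g(y))\big)+o(\sqrt k),
$$

where neither $C$ nor the last term depends on $y\ge0$. Fix $\delta>0$ and take the infimum over $\|y\|\le\delta k^{1/(2+\kappa)}$. Since $\sqrt k\le k^{2/(2+\kappa)}$, we obtain

$$
\limsup_{k\to\infty}k^{-2/(2+\kappa)}\|w^k\|^2\le C\delta^2 .
$$

Thus $\rho_k^4=o(k^{4/(2+\kappa)})$, and Theorem 3.1 (ii) applies. The last assertions follow from Lemma 2.1 (iii). □

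## 4. Counterexamples

This section shows that the tolerances of Section 3 cannot be relaxed.

**Theorem 4.1** *In each of the following cases there is a feasible problem* (P) *with $n=2$, linear $f_j,c_{ij}$ and compact $X_j$, together with a run of Algorithm 1 with $r=1$ and the given tolerances, such that some limit point of $\{x^k\}$ does not solve* (P).

(a) *The sequence $\varepsilon_k$ is positive, nonincreasing and not $O(k^{-2})$. Here one can take $m=5$.*

(b) *$\varepsilon_k=k^{-\gamma}$, where $0<\gamma<4/(2+\kappa)$ and $0\le\kappa\le2$. Here one can require $\Delta(R)=o(R^{-\kappa})$.*

(c) *$\varepsilon_k=k^{-\gamma}$, where $0<\gamma<1$. Here one can require* (D) *to have a solution.*

*In* (b) *and* (c), *the number $m$ depends on the exponents.*

In the construction, the multipliers drift far from the origin while small errors build up slow oscillations. At the end of an upswing, a point with a poor objective value becomes an acceptable answer in Step 3. This is repeated on ever larger scales. The oscillations are the rotations caused by nearly parallel subspaces, familiar from lower bounds for exact splitting methods [2].

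We begin by fixing an integer $N$. In case (a) let $N=1$. In the other cases choose $\kappa'$ and $N\ge2$ with

$$
\gamma(N+1)(2+\kappa')<4N, \tag{4.1}
$$

where $\kappa'>\kappa$ in case (b) and $\kappa'=2$ in case (c).

We work with points $\xi=(a,b,t)\in R^{N+1}\times R^{N+2}\times R$, where $a=(a_0,\dots,a_N)$. Call $\xi$ *$\delta$-small* if $\|a\|\le\delta$, $\|b\|\le\delta$ and $-\delta\le t\le2$. Let $K$ be a compact convex set of 1-small points containing $0$, and let $\mathbf 1$ denote a vector of ones. Consider (P) with $m=2N+3$ and

$$
X_1=X_2=K,\qquad f_1=t+2\langle\mathbf 1,a\rangle,\quad c_1=(-a,b),\qquad f_2=t-2\langle\mathbf 1,a\rangle,\quad c_2=(a,b).
$$

The origin is feasible, so $f^*\le0$. For $v\ge0$,

$$
g(2\cdot\mathbf 1,v)=2\min_K\,(t+\langle v,b\rangle). \tag{4.2}
$$

Suppose that the two blocks of $w^{k-1}$ are $(2\cdot\mathbf 1\pm a^{k-1},v^{k-1})$, with $\|a^{k-1}\|\le1$. The positive part is then inactive in the first $N+1$ coordinates. Up to constants, both objectives in Step 3 equal

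$$
J_k(\xi)=t+\tfrac12\|a-a^{k-1}\|^2+\tfrac12\|[v^{k-1}+b]_+\|^2 .
$$

If both subsystems choose $\xi^k=(a^k,b^k,t^k)$, then $w^k$ has the same form, with $v^k=[v^{k-1}+b^k]_+$, and $f(x^k)=2t^k$. We call $(a^k,v^k)$ the *state*. We start from the state $(0,\mathbf 1)$ by taking $z_j^0=(2\cdot\mathbf 1,\mathbf 1)$ and $p^0=0$. Our aim is to construct $K$ and $\{\xi^k\}$ such that $J_k(\xi^k)-\min_KJ_k\le\varepsilon_k/2$ for all $k$, and $t^k\ge\frac12$ infinitely often.

The errors will be checked as follows. If $v^{k-1}+b^k\ge0$, and if $\xi^k$ minimizes $t+\langle v^k,b\rangle-\langle\alpha,a\rangle$ over $K$ for some $\alpha$, then

$$
J_k(\xi^k)-\min_KJ_k\le\tfrac12\|a^k-a^{k-1}+\alpha\|^2. \tag{4.3}
$$

Indeed, the two quadratic terms of $J_k$ are bounded below by

$$
-\langle\alpha,a-a^{k-1}\rangle-\tfrac12\|\alpha\|^2\qquad\text{and}\qquad\langle v^k,v^{k-1}+b\rangle-\tfrac12\|v^k\|^2 .
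$$

The resulting affine minorant of $J_k$ is minimized at $\xi^k$, where it differs from $J_k$ by the right-hand side of (4.3).

A *history* consists of a finite set $E\ni0$ of 1-small points and a finite sequence $\xi^1,\dots,\xi^k\in\operatorname{conv}E$ with these properties:

- $J_i(\xi^i)-\min_{\operatorname{conv}E}J_i<\varepsilon_i/2$ for all $i\le k$;
- there is a unit vector $h>0$ with $\langle h,b\rangle>0$ on $E\setminus\{0\}$;
- in case (c), $t\ge0$ on $E$.

The history is *at rest* if $a^k=0$, $v^k>0$, and $t+\langle v^k,b\rangle>0$ on $E\setminus\{0\}$.

Adding $\delta$-small points to $E$, with $\delta\le1$, lowers $\min J_i$ by at most

$$
C\delta(1+\|v^{i-1}\|), \tag{4.4}
$$

where $C$ is an absolute constant. To see this, replace the new points by $0$ in any convex combination. Sufficiently small additions therefore preserve the finitely many strict error inequalities of a history.

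**Lemma 4.2** *Every history, ending at a time $k_0$, can be extended to one at rest by adding a single point $(0,\beta h,0)$ with $0<\beta\le1$. If $\tilde v\ge0$ satisfies $t+\langle\tilde v,b\rangle\ge0$ on $E$, then the final state $(0,v)$ satisfies $\|v-\tilde v\|\le\|v^{k_0}-\tilde v\|+2$.*

**Proof.** Continue with exact minimizations over $K=\operatorname{conv}E$. Every $\tilde v$ as in the statement gives a fixed state $(0,\tilde v)$, and large multiples of $h$ are such vectors. The distance to any fixed state does not increase.

The map $\mathcal T$ is now piecewise affine. By Robinson's theorem [9], a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Applied to $(I-\mathcal T)^{-1}$ at $0$, this gives

$$
\operatorname{dist}(w,\operatorname{Fix}\mathcal T)\le C\|w-\mathcal Tw\|
$$

whenever $\|w-\mathcal Tw\|$ is small. By (2.5), each step reduces the squared distance to $\operatorname{Fix}\mathcal T$ by at least $\|w-\mathcal Tw\|^2$. Hence the states converge to a fixed state $(a^*,v^*)$ at a rate $O(\varrho^k)$ with $\varrho<1$.

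At a fixed state, a minimizer of the subproblem has $a=a^*$ and $b\le0$. The existence of $h$ forces this minimizer to be $0$. Thus $a^*=0$, we have $t+\langle v^*,b\rangle\ge0$ on $E$, and $J_k(0)-\min_KJ_k=O(\varrho^k)$.

In all three cases there are arbitrarily large $k$ with $\varepsilon_k\ge k^{-2}$. For such a $k$, let $\beta=k^{-3}$, add $(0,\beta h,0)$ to $E$, and use this point as $\xi^k$. By (4.4), the errors at steps $k_0<i\le k$ are $O(\beta+\varrho^k)$. For large $k$ this is less than $\varepsilon_k/2\le\varepsilon_i/2$, and the earlier strict inequalities also persist.

The new state is $(0,v^{k-1}+\beta h)$, so $v^k>0$. On the old nonzero points,

$$
t+\langle v^k,b\rangle\ge\beta\langle h,b\rangle-O(\varrho^k)>0 .
$$

The same expression is positive at the new point, so the history is at rest. The distance bound follows from $\|a^{k_0}\|\le1$ and $\beta\le1$. □

**Lemma 4.3** *For every $\delta\in(0,1]$, a history at rest can be extended, by adding $\delta$-small points, to a history whose last point has $t\ge\frac12$.*

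**Proof.** Let the history end at time $k_0$ in the state $(0,v^\circ)$. Decrease $\delta$ so that $\delta$-small additions preserve its error inequalities.

*Directions.* Choose orthonormal vectors $q_0,\dots,q_N\in R^{N+2}$ orthogonal to $h$, with $q_1,\dots,q_N$ also orthogonal to $v^\circ$. Choose $\mu>0$ so small that $h'=h-\mu q_0$ is positive and $\langle h',b\rangle>0$ on $E\setminus\{0\}$. Put

$$
\nu=h+q_1+\dots+q_N+q_0/\mu,\qquad\text{so that}\quad\langle h',\nu\rangle=0 .
$$

Since the history is at rest, we can fix $0<A\le\delta/(4N+4)$ so small that

$$
v>0\quad\text{and}\quad t+\langle v,b\rangle-\langle\alpha,a\rangle>0\ \text{ on }E\setminus\{0\} \tag{4.5}
$$

whenever $\|\alpha\|\le A$ and $\|v-v^\circ-\ell h\|\le(N+1)A$ for some $\ell\ge0$.

*Parameters.* Let $B$ be a large integer. All asymptotic notation in this proof refers to $B\to\infty$, with the preceding choices fixed.

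In case (a), first fix $\Gamma$ so large that $\phi=(\Gamma\sqrt A)^{-1/2}<1$ and $A\Gamma\sin\phi>\|\nu\|^2/\sqrt A$. Then put

$$
T=B^2,\quad L=2B^2,\quad\theta_1=\Gamma/B,\quad u_0=\lceil\phi/\theta_1\rceil,\quad\sigma=1/(\sqrt A\,B).
$$

In cases (b) and (c), put

$$
T=B^{2N},\quad L=\lceil B^{(N+1)(2+\kappa')}\rceil,\quad\theta_i=B^{1-N-i}\ \ (1\le i\le N),\quad u_0=B^{N-1},\quad\sigma=\frac{AB^{-N-1}}{4\|\nu\|^2}.
$$

In all cases let $\omega=1/(\sigma L)$. For large $B$ we have $L\ge2T$ and $\theta_i\ge1/T$, and each of $\theta_i,\sigma,\omega$ is $O(T^{-1/2})$. Finally, set

$$
\begin{array}{llll}
\eta=2\omega/\sigma,& A_0=0,&\lambda_j=1&\text{in cases (a), (b)},\\
\eta=0,& A_0=A,&\lambda_j=\min\{1,j/T\}&\text{in case (c)}.
\end{array}
$$

For large $B$, $\eta\le A$.

*A planned trajectory.* For $u\ge0$ and $1\le i\le N$, define

$$
\chi(u)=[1-u/T]_+^2,\qquad s_i(u)=A\chi(u)\cos\theta_iu .
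$$

Write $s_{i,j}=s_i(u_0+L-j)$ for $-1\le j\le L$. These numbers vanish for $j\le T$. For $1\le j\le L$ define $\xi(j)=(a(j),b(j),t(j))$ by

$$
a_0(j)=A_0\lambda_j,\qquad a_i(j)=\frac{s_{i,j}-s_{i,j-1}}{\theta_i},\qquad b(j)=\omega\lambda_jh+\sum_{i=1}^N\theta_ia_i(j)q_i,\qquad t(j)=-\eta .
$$

Put $a(0)=0$ and

$$
v(j)=v^\circ+\sum_{l=1}^jb(l)=v^\circ+\omega\Big(\sum_{l=1}^j\lambda_l\Big)h+\sum_{i=1}^Ns_{i,j}q_i .
$$

Since $|s_i'|\le3A\theta_i$, each $\xi(j)$ with $\lambda_j=1$ lies in the polytope

$$
F=\Big\{\Big((A_0,a_1,\dots,a_N),\ \omega h+\sum_{i=1}^N\theta_ia_iq_i,\ -\eta\Big)\ \Big|\ |a_i|\le3A,\ 1\le i\le N\Big\}.
$$

The remaining points, which occur only in case (c), lie in $\operatorname{conv}(\{0\}\cup F)$.

*The last step sets a record in the direction $\nu$.* We claim that, for large $B$,

$$
\langle v(L)-v(j),\nu\rangle\ge\sigma\|\nu\|^2,\qquad1\le j<L. \tag{4.6}
$$

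Put $s=\sum_is_i$ and $u=u_0+L-j\ge u_0+1$. The left-hand side of (4.6) is $s(u_0)-s(u)$ plus a nonnegative drift term. In case (a), that term equals $\omega(u-u_0)$.

Suppose first that $u\le\pi/\theta_1$. All the cosines decrease on $[0,\pi/\theta_1]$, and $\theta_1(u_0+1)<\pi/2$. Hence

$$
s(u_0)-s(u)\ge A\chi(u_0)\,\theta_1\sin(\theta_1u_0).
$$

The right-hand side is $(A\Gamma\sin\phi+o(1))/B$ in case (a), and $(A+o(1))B^{-N-1}$ otherwise. It exceeds $\sigma\|\nu\|^2$ in each case.

Suppose next that $u\ge\pi/\theta_1$. In case (a), the left-hand side of (4.6) is at least

$$
\omega(\pi/\theta_1-u_0)-A(1-\cos\theta_1u_0).
$$

This tends to $(\pi-\phi)\sqrt A/(2\Gamma)-A(1-\cos\phi)\ge\sqrt A/(2\Gamma)$, whereas $\sigma\to0$.

In cases (b) and (c), we have $\theta_iu_0=B^{-i}$ and $\chi(u_0)\ge1-2B^{-3}$, so $s(u_0)\ge A(N-B^{-2})$. If $\pi/\theta_i\le u\le\pi/\theta_{i+1}$ for some $i<N$, then

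$$
\cos\theta_{i+1}u\le\cos(\pi/B)\le1-4B^{-2}.
$$

If $u\ge\pi/\theta_N=\pi T/B$, then $\chi(u)\le1-\pi/B$. Either way, $s(u)\le A(N-4B^{-2})$. Thus $s(u_0)-s(u)\ge3AB^{-2}\ge\sigma\|\nu\|^2$, and (4.6) is proved.

*The bad point.* Define

$$
v^\sharp=v(L)-\sigma\nu,\qquad\xi^\sharp=\xi(L)+\big(0,\,-\sigma\nu,\ \sigma\langle v^\sharp,\nu\rangle\big).
$$

We have $\sigma\omega\sum_{j\le L}\lambda_j\to1$, and hence $\sigma\langle v^\sharp,\nu\rangle\to1$. For large $B$, the $t$-coordinate of $\xi^\sharp$ therefore lies in $[\frac12,2]$.

Let $E'$ consist of $E$, the vertices of $F$, and $\xi^\sharp$. For large $B$ the new points are $\delta$-small. They all satisfy $\langle h',b\rangle=\omega>0$, so $h'/\|h'\|$ can serve as the new vector $h$. In case (c) they have $t\ge0$. Extend the sequence by

$$
\xi(1),\ \dots,\ \xi(L-1),\ \xi^\sharp .
$$

By (4.5), the corresponding multipliers are the positive vectors $v(1),\dots,v(L-1),v^\sharp$.

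*The errors.* For $v$ among these multipliers, let $\alpha_i=\theta_i\langle v,q_i\rangle$ for $i\ge1$. Let $\alpha_0=0$ in cases (a) and (b), and $\alpha_0=\omega\langle v,h\rangle/A$ in case (c). In the latter case $\alpha_0=O(\omega/\sigma)=O(1/T)$. Thus $\|\alpha\|\le A$ for large $B$. Consider

$$
\mathcal L(\xi)=t+\langle v,b\rangle-\langle\alpha,a\rangle .
$$

By (4.5), $\mathcal L\ge0$ on $E$. On $F$ it has the constant value $-\eta+\omega\langle v,h\rangle-\alpha_0A_0$. This value is zero in case (c). It is nonpositive in the other cases, because $\langle v,h\rangle\le2/\sigma$. Finally,

$$
\mathcal L(\xi^\sharp)-\mathcal L(\xi(L))=\sigma\langle v^\sharp-v,\nu\rangle,
$$

which is nonnegative by (4.6) and vanishes for $v=v^\sharp$. At every new step, the chosen point therefore minimizes $\mathcal L$ over $\operatorname{conv}E'$, and (4.3) applies.

The component $0$ of $a(j)-a(j-1)+\alpha$ is $O(1/T)$. For $v=v(j)$, its component $i\ge1$ is

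$$
\theta_i^{-1}(s_{i,j}-2s_{i,j-1}+s_{i,j-2})+\theta_is_{i,j}. \tag{4.7}
$$

The function $s_i$ has a Lipschitz derivative, and $|s_i''+\theta_i^2s_i|\le6A\theta_i/T$ almost everywhere. The second difference in (4.7) is a weighted mean of $s_i''$ over an interval of length two, on which $|s_i-s_{i,j}|\le6A\theta_i$. Hence (4.7) has absolute value at most $6A/T+6A\theta_i^2=O(1/T)$. Replacing $v(L)$ by $v^\sharp$ changes $\alpha$ by $O(\sigma\theta_1+\sigma\omega)=O(1/T)$.

All new errors are thus $O(T^{-2})$. The numbers $T^2\varepsilon_{k_0+L}$ are unbounded as $B\to\infty$. In cases (b) and (c) this follows from (4.1). In case (a), take $k$ with $k^2\varepsilon_k$ large and let $B=\lfloor\sqrt{(k-k_0)/2}\rfloor$. We may therefore choose an arbitrarily large $B$ for which every new error is below $\varepsilon_{k_0+L}/2$. As the tolerances are nonincreasing, the extension is a history. □

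**Proof of Theorem 4.1.** Start from $E=\{0\}$ and $k=0$, which is a history at rest. Apply Lemmas 4.3 and 4.2 alternately, and let $K$ be the closed convex hull of all the points used. It is compact.

For each $k$, $\min_KJ_k$ is the limit of the minima over the successive polytopes. Hence all tolerances are met for the problem defined by $K$. Infinitely often $f(x^k)\ge1$, whereas $f^*\le0$. Some limit point of $\{x^k\}$ is therefore not a solution. This proves (a).

In case (c), $t\ge0$ on $K$. By (4.2), $g(2\cdot\mathbf 1,0)=0\ge f^*$, so (D) has a solution.

In case (b) we make two further choices to control $\Delta$. Let $v_l^\circ$ and $\eta_l$ be the values of $v^\circ$ and $\eta$ in the $l$-th application of Lemma 4.3, and put $R_l=\|(2\cdot\mathbf 1,v_l^\circ)\|$.

First, for large $B$ we have $t+\langle v_l^\circ,b\rangle\ge-\eta_l$ on the set $E'$ of that application. On $E$ this holds because the history is at rest. On $F$ it holds because $v_l^\circ\perp q_1,\dots,q_N$. At $\xi^\sharp$ it holds because $t\ge\frac12$ and $b\to0$. The points added by Lemma 4.2 satisfy the same inequality. So do all later points, provided we use $\delta\le\eta_l/(1+\|v_l^\circ\|)$ in every later application of Lemma 4.3. By (4.2),

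$$
0\le\Delta(R)\le2\eta_l\quad\text{for }R\ge R_l. \tag{4.8}
$$

Second, for large $B$ the vector $\tilde v=(2/\sigma)h'$ satisfies $t+\langle\tilde v,b\rangle\ge0$ on $E'$. Lemma 4.2 then gives $R_{l+1}=O(1/\sigma)=O(B^{N+1})$, while $\eta_l=O(B^{-(N+1)\kappa'})$. Since $\kappa'>\kappa$, we can choose $B$ so that $\eta_lR_{l+1}^\kappa\le1/l$.

If $\{R_l\}$ is bounded, (4.8) shows that $\Delta(R)=0$ for large $R$. Otherwise, for $R\ge R_1$, let $l+1$ be the first index with $R_{l+1}>R$. Then $R^\kappa\Delta(R)\le2/l$, and $l\to\infty$ as $R\to\infty$. In both situations $\Delta(R)=o(R^{-\kappa})$. □

## 5. Discussion

Theorem 3.1 contains the theorem of [4], and also its classical inexact extension along the lines of [3, 10]. Indeed, if $y$ solves (D) and $p^*\in S_p$, then $\bar y+p^*$ is a fixed point of $\mathcal T$. When $\sum\sqrt{\varepsilon_k}<\infty$, (3.2) then keeps $\rho_k$ bounded, so $\varepsilon_k\rho_k^4\to0$. Our proof uses no bound on the multipliers, and we make no assertion that they converge.

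The fourth power in Theorem 3.1 (ii) cannot be lowered. Apply Theorem 4.1 (a) to $\varepsilon_k=k^{-2}\log(k+1)$. By Theorem 3.1 (i), the resulting run has $\varepsilon_k\rho_k^q\to0$ for every $q<4$, yet it has a nonoptimal limit point. Theorem 3.1 (i) also limits how often such failures occur: for any vanishing tolerances, the iterates outside a given neighborhood of $X^*$ have density zero. This is why estimates for averaged iterates do not detect the thresholds found here.

Corollary 3.2 and Theorem 4.1 (a) together show that a positive nonincreasing tolerance sequence is safe for all problems with a nonempty bounded solution set if and only if it is $O(k^{-2})$. The sharpness statements have two limitations. They concern the worst choices permitted in Step 3, so a particular subproblem solver may behave better. Also, parts (b) and (c) of Theorem 4.1 let $m$ grow as $\gamma$ approaches the critical value. For $\kappa>0$, the best exponent for fixed $n$ and $m$ is not determined here.
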